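# A direct proof of the contraction theorem for multivalued mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Summary.** Anh and Muu proved that the regularized solution mapping of a mixed variational inequality has a contractive selection when the cost operator has nonempty closed convex values, is $\beta$-strongly monotone and $L$-Lipschitz in the Hausdorff distance, and the regularization parameter exceeds $L^2/(2\beta)$. We prove this theorem, with the same constant, by comparing two minimizers with one explicit pair of feasible points. The proof needs no optimality condition, no passage to a limit and no Cauchy–Schwarz inequality. We also show that under the same assumptions the solution mapping is single-valued. The Banach iteration therefore converges linearly however the elements of the cost operator are chosen.

**Keywords.** Multivalued mixed variational inequality, strong monotonicity, cocoerciveness, proximal mapping, Banach fixed point method.

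**Mathematics Subject Classification:** 65K10, 90C25

## 1 Introduction

A strongly monotone mixed variational inequality with a Lipschitz cost operator can be solved by iterating a contraction (see e.g. [1, 3, 12]). For multivalued cost operators this rests on Theorem 2.1 of Anh and Muu [2], whose proof uses normal cones, a sum rule and the monotonicity of subdifferentials. The shortest route known to us writes the solution mapping as a proximal step, invokes Moreau's theorem [11] that proximal mappings are nonexpansive, and expands a square. The work then lies in Moreau's theorem. Its usual proofs (see [4], [5, Corollary 9.13], [7, Proposition 10]) have three stages. One derives a first order or quadratic growth inequality at a minimizer, by subdifferential calculus or by a limiting argument. One adds two copies of it. Finally one applies the Cauchy–Schwarz inequality.

In this paper the three stages are replaced by a single comparison. If the two minimizers were too far apart, moving them toward each other by an explicit amount would lower the sum of the two objective values. Moving minimizers toward each other is an old idea, used by Jost [9] for resolvents in spaces of nonpositive curvature. Our contribution is the choice of a finite step for which the comparison becomes an identity, namely the classical distance formula for inversion in a sphere. We have not seen this choice in the literature, although so elementary a device may have been noticed before. The simplification concerns this part of the proof. The remaining expansion of a square is the one in [2].

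The same comparison gives the strongly convex and cocoercive cases treated in [2]. We further show that in all these cases the solution mapping is single-valued, by adapting a known argument on monotone operators [6, 8, 10]. The convergence results then follow from the ordinary fixed point iterations, and the question in [2, Remark 3.2] has a positive answer.

## 2 The Fixed Point Mapping

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ assigns to each $x\in C$ a nonempty closed convex set $F(x)\subseteq\mathbb R^n$. The function $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. This includes the convex subdifferentiable functions considered in [2]. Problem (VIP) asks for $x^*\in C$ and $w^*\in F(x^*)$ with

$$\langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge 0\quad\forall y\in C. \tag{2.1}$$

Fix $\alpha>0$. For $x\in C$ and $w\in F(x)$, let $h(x,w)$ be the solution of

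$$\min\Big\{\frac{\alpha}{2}\|y-x\|^2+\langle w,y-x\rangle+\varphi(y)\ \Big|\ y\in C\Big\}. \tag{2.2}$$

It exists and is unique, the objective being lower semicontinuous and strongly convex. The solution mapping is $H(x):=\{h(x,w)\mid w\in F(x)\}$.

The following standard lemma links $H$ to (VIP). It is needed only in Section 3.

**Lemma 2.1** *Let $x\in C$ and $w\in F(x)$. The pair $(x,w)$ satisfies (2.1) if and only if $x=h(x,w)$.*

**Proof.** Let $g$ be the objective of (2.2). If (2.1) holds, then $g(y)\ge\varphi(x)=g(x)$ for all $y\in C$. Conversely, if $x$ minimizes $g$, then for $y\in C$ and $0<t\le1$ convexity gives

$$0\le\frac{g(x+t(y-x))-g(x)}{t}\le\frac{\alpha t}{2}\|y-x\|^2+\langle w,y-x\rangle+\varphi(y)-\varphi(x).$$

Let $t\to0$. □

We write $\rho$ for the Hausdorff distance and $P_A$ for the Euclidean projection onto $A$. In the definitions below, the inequalities are required for all $x,x'\in C$, $w\in F(x)$ and $w'\in F(x')$.

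- $F$ is *$L$-Lipschitz* if $\rho(F(x),F(x'))\le L\|x-x'\|$.
- $F$ is *$\beta$-strongly monotone* if $\langle w-w',x-x'\rangle\ge\beta\|x-x'\|^2$. For $\beta=0$ it is called *monotone*.
- $F$ is *$\gamma$-cocoercive*, with $\gamma>0$, if $\langle w-w',x-x'\rangle\ge\gamma\rho^2(F(x),F(x'))$.

By the definition of $\rho$, every $w\in F(x)$ satisfies

$$\|w-P_{F(x')}(w)\|=\operatorname{dist}(w,F(x'))\le\rho(F(x),F(x')). \tag{2.3}$$

The next lemma is Moreau's inequality. Its proof is the main point of the paper.

**Lemma 2.2** *Let $\psi:C\to\mathbb R$ be convex and $u,u'\in\mathbb R^n$. If $p$ minimizes $\psi(y)+\|y-u\|^2$ and $p'$ minimizes $\psi(y)+\|y-u'\|^2$ over $C$, then $\|p-p'\|\le\|u-u'\|$.*

**Proof.** Put $r:=p-p'$ and $a:=u-u'$, and suppose that $\|r\|>\|a\|$. Then $\lambda:=\|a\|^2/\|r\|^2<1$ and

$$\|\lambda r-a\|^2=\lambda\|a\|^2-2\lambda\langle r,a\rangle+\lambda\|r\|^2=\lambda\|r-a\|^2<\|r-a\|^2. \tag{2.4}$$

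Move $p$ and $p'$ toward each other, to the points

$$q:=\tfrac{1+\lambda}{2}\,p+\tfrac{1-\lambda}{2}\,p',\qquad q':=\tfrac{1-\lambda}{2}\,p+\tfrac{1+\lambda}{2}\,p'$$

of $C$. By convexity, $\psi(q)+\psi(q')\le\psi(p)+\psi(p')$. Since $q+q'=p+p'$ and $q-q'=\lambda r$, the parallelogram law and (2.4) give

$$\begin{aligned}2\|q-u\|^2+2\|q'-u'\|^2&=\|p+p'-u-u'\|^2+\|\lambda r-a\|^2\\&<\|p+p'-u-u'\|^2+\|r-a\|^2=2\|p-u\|^2+2\|p'-u'\|^2.\end{aligned}$$

Thus the two objectives have a smaller sum at $q,q'$ than at their minimizers $p,p'$, which is impossible. □

We can now prove the main theorem of [2].

**Theorem 2.1** *Let $F$ be $\beta$-strongly monotone, with $\beta>0$, and $L$-Lipschitz on $C$. Let $\alpha>L^2/(2\beta)$. Then for all $x,x'\in C$ and $w\in F(x)$, with $w':=P_{F(x')}(w)$,*

$$\|h(x,w)-h(x',w')\|\le\delta\|x-x'\|,\qquad\text{where }\ \delta:=\sqrt{1-\frac{2\beta}{\alpha}+\frac{L^2}{\alpha^2}}<1.$$

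**Proof.** Completing the square in (2.2) shows that $h(x,w)$ minimizes $\frac2\alpha\varphi(y)+\|y-(x-w/\alpha)\|^2$ over $C$. By (2.3), $\|w-w'\|\le L\|x-x'\|$. Hence Lemma 2.2 and strong monotonicity yield

$$\begin{aligned}\|h(x,w)-h(x',w')\|^2&\le\|x-x'\|^2-\frac2\alpha\langle w-w',x-x'\rangle+\frac1{\alpha^2}\|w-w'\|^2\\&\le\Big(1-\frac{2\beta}{\alpha}+\frac{L^2}{\alpha^2}\Big)\|x-x'\|^2.\end{aligned} \tag{2.5}$$

The last factor is less than $1$ because $\alpha>L^2/(2\beta)$. □

**Remark 2.1** If $C$ has at least two points, (2.5) shows that the number under the square root is nonnegative. If $C$ is a single point, all our statements are trivial and one may take $\delta=0$.

Recall that $\varphi$ is $\eta$-strongly convex if $\varphi-\frac\eta2\|\cdot\|^2$ is convex. The case $\beta=0$ of the next result is [2, Theorem 2.2].

**Theorem 2.2** *Let $F$ be $\beta$-strongly monotone and $L$-Lipschitz on $C$, and let $\varphi$ be $\eta$-strongly convex, where $\beta,\eta\ge0$. If $2\alpha(\beta+\eta)>L^2-\eta^2$, then the conclusion of Theorem 2.1 holds with*

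$$\delta:=\frac{\sqrt{\alpha^2-2\alpha\beta+L^2}}{\alpha+\eta}<1.$$

**Proof.** The point $h(x,w)$ minimizes $\psi(y)+\|y-u\|^2$ over $C$, where

$$\psi:=\frac{2}{\alpha+\eta}\Big(\varphi-\frac\eta2\|\cdot\|^2\Big),\qquad u:=\frac{\alpha}{\alpha+\eta}\Big(x-\frac w\alpha\Big).$$

Since $\psi$ is convex, Lemma 2.2 gives (2.5) with both right-hand sides multiplied by $\alpha^2/(\alpha+\eta)^2$. The condition on $\alpha$ is equivalent to $\delta<1$. □

The cocoercive case is [2, Theorem 2.3].

**Theorem 2.3** *Let $F$ be $\gamma$-cocoercive on $C$ and $\alpha\ge1/(2\gamma)$. Then $F$ is monotone and $(1/\gamma)$-Lipschitz on $C$. Moreover, $\|h(x,w)-h(x',w')\|\le\|x-x'\|$ for all $x,x'\in C$ and $w\in F(x)$, with $w':=P_{F(x')}(w)$.*

**Proof.** Monotonicity is immediate. By (2.3), $\langle w-w',x-x'\rangle\ge\gamma\|w-w'\|^2$, and so $\|w-w'\|\le\|x-x'\|/\gamma$. Taking the supremum over $w$ and exchanging $x$ and $x'$ gives the Lipschitz property. The first inequality in (2.5) uses only Lemma 2.2, and its right-hand side is now at most

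$$\|x-x'\|^2-\Big(\frac{2\gamma}{\alpha}-\frac1{\alpha^2}\Big)\|w-w'\|^2\le\|x-x'\|^2.\qquad\square$$

It is known that a monotone Lipschitz operator is single-valued in the interior of its domain (see [6, 10] and [8, Lemma 2.14]). Here $C$ may have empty interior, and $F$ may really be multivalued. Arguing along segments of $C$ nevertheless shows that (2.2) does not depend on $w$.

**Theorem 2.4** *Let $F$ be monotone and $L$-Lipschitz on $C$. Then*

$$\langle v-w,y-x\rangle=0\quad\forall x,y\in C,\ \forall v,w\in F(x),$$

*and $H$ is single-valued. Consequently $H:C\to C$ is a contraction with constant $\delta$ under the assumptions of Theorem 2.1 or 2.2, and it is nonexpansive under those of Theorem 2.3.*

**Proof.** For $0<t\le1$ let $v_t$ be the projection of $v$ onto $F(x+t(y-x))$. Monotonicity gives $\langle v_t-w,y-x\rangle\ge0$, and (2.3) gives $v_t\to v$ as $t\to0$. Hence $\langle v-w,y-x\rangle\ge0$, and exchanging $v$ and $w$ gives equality. The objective of (2.2) is therefore the same function on $C$ for every $w\in F(x)$, so $H(x)$ is a single point. The last assertion follows from Theorems 2.1–2.3. □

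**Example 2.1** Let $C=\mathbb R\times\{0\}$, $\varphi=0$ and $F(s,0)=\{s\}\times[0,1]$. Then $F$ is $1$-strongly monotone, $1$-Lipschitz and multivalued at every point of $C$, while $H(s,0)=((1-1/\alpha)s,0)$. △

## 3 Algorithms

By Theorem 2.4, the iteration of [2] can be run without projecting onto the values of $F$.

**Algorithm 3.1.** Take $\alpha$ as in Theorem 2.1 or 2.2, and $x^0\in C$.

*Iteration $k$* $(k=0,1,\dots)$. Pick any $w^k\in F(x^k)$ and set $x^{k+1}:=h(x^k,w^k)$.

**Theorem 3.1** *Under the assumptions of Theorem 2.1 or 2.2, Problem (VIP) has a unique solution $x^*$, and Algorithm 3.1 satisfies*

$$\|x^k-x^*\|\le\frac{\|x^{k+1}-x^k\|}{1-\delta}\le\frac{\delta^k}{1-\delta}\|x^1-x^0\|\quad\forall k. \tag{3.1}$$

*Suppose also that $\|w^{k+1}-w^k\|\le L\|x^{k+1}-x^k\|$ for all $k$, as is the case for $w^{k+1}=P_{F(x^{k+1})}(w^k)$. Then $w^k$ converges to some $w^*\in F(x^*)$, the pair $(x^*,w^*)$ satisfies (2.1), and*

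$$\|w^k-w^*\|\le\frac{L\delta^k}{1-\delta}\|x^1-x^0\|\quad\forall k. \tag{3.2}$$

**Proof.** By Theorem 2.4, $x^{k+1}=H(x^k)$, and $H$ is a contraction of the closed set $C$ into itself. By Banach's principle it has exactly one fixed point $x^*$. By Lemma 2.1 this is the only solution of (VIP). The inequalities

$$\|x^k-x^*\|\le\|x^k-x^{k+1}\|+\delta\|x^k-x^*\|,\qquad\|x^{k+1}-x^k\|\le\delta^k\|x^1-x^0\|$$

give (3.1).

Under the additional assumption, $\|w^{k+1}-w^k\|\le L\delta^k\|x^1-x^0\|$. Summing the geometric series gives a limit $w^*$ and the bound (3.2). Since $\operatorname{dist}(w^k,F(x^*))\le L\|x^k-x^*\|\to0$ and $F(x^*)$ is closed, $w^*\in F(x^*)$. Finally $h(x^*,w^*)=H(x^*)=x^*$, so (2.1) holds by Lemma 2.1. □

**Remark 3.1** The bound on $\|x^k-x^*\|$ in [2, Theorem 3.1] is printed with $\delta^{k+1}$ in place of $\delta^k$. This is an index slip, and the estimate displayed just before that theorem agrees with (3.1). Indeed, for $C=\mathbb R$, $\varphi=0$, $F(x)=\{x\}$ and $\alpha=2$, we have $\delta=1/2$ and $x^k=2^{-k}x^0$, and both inequalities in (3.1) are equalities. The same example shows that the stopping test guaranteeing $\|x^k-x^*\|\le\varepsilon$ should read $\|x^{k+1}-x^k\|\le\varepsilon(1-\delta)$.

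**Remark 3.2** Anh and Muu asked in [2, Remark 3.2] whether convergence survives an arbitrary choice of $w^k\in F(x^k)$. It does, and the sequence $\{x^k\}$ does not depend on these choices. The sequence $\{w^k\}$ itself need not converge, since in Example 2.1 its second coordinates are arbitrary in $[0,1]$.

For cocoercive operators, Theorem 2.4 reduces the convergence analysis to the classical Krasnosel'skii–Mann argument (see [4, Chapter 5]), which we include for completeness.

**Algorithm 3.2.** Take $\alpha\ge1/(2\gamma)$, $\theta\in(0,1)$ and $x^0\in C$.

*Iteration $k$* $(k=0,1,\dots)$. Pick any $w^k\in F(x^k)$ and set $x^{k+1}:=(1-\theta)x^k+\theta h(x^k,w^k)$.

**Theorem 3.2** *Let $F$ be $\gamma$-cocoercive on $C$, and suppose that (VIP) has a solution, which is automatic when $C$ is compact. Then in Algorithm 3.2, $\|x^k-H(x^k)\|\to0$ and $x^k$ converges to a solution of (VIP).*

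**Proof.** By Theorem 2.4 and Lemma 2.1, $H:C\to C$ is nonexpansive and its fixed points are the solutions of (VIP). If $C$ is compact, Brouwer's theorem provides one. For any fixed point $z$,

$$\begin{aligned}\|x^{k+1}-z\|^2&=(1-\theta)\|x^k-z\|^2+\theta\|H(x^k)-z\|^2-\theta(1-\theta)\|x^k-H(x^k)\|^2\\&\le\|x^k-z\|^2-\theta(1-\theta)\|x^k-H(x^k)\|^2.\end{aligned}$$

Hence $\{x^k\}$ is bounded and $\|x^k-H(x^k)\|\to0$. By continuity of $H$, a cluster point $\bar x$ of $\{x^k\}$ is a fixed point. Taking $z=\bar x$ shows that $\|x^k-\bar x\|$ is nonincreasing, so $x^k\to\bar x$. □
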